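# The Optimal Cost Exponent of Single Shooting for C² Boundary Value Problems Well Conditioned on a Level Set

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

In this paper we determine how fast the cost of single shooting must grow with the length $T$ of the time interval. Polak [14] solves a two point boundary value problem for $\dot x=h(x,t)$ by applying a globally convergent secant method to $g(z)=0$, where $g(z)$ is the boundary residual of the trajectory with initial data $z$. We call one exact evaluation of $g$ a *shot*. Polak's rate theorem describes the last iterations, but gives no bound on the number of shots which precede them.

We assume that $|\partial h/\partial x|\le\lambda$, that the data have bounded derivatives of orders $1,\dots,r$, and that $|g(z_0)|\le 1$. We also assume that on the level set of $z_0$, where [14] requires an invertible Jacobian, the linearized boundary value problem is uniformly well conditioned. We obtain three results on the worst case number of shots needed to reach $|g(z)|\le\frac12$. The lower bounds require the smoothness and conditioning constants to exceed a number independent of $T$, and those in (a) and (b) use at least four state variables.

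(a) In the formulation of [14], for every integer $r\ge2$, the optimal number is $e^{\lambda T/r}$, up to a factor $O(T^2)$.

(b) Suppose that $r=2$, that the initial conditions are linear and are satisfied by every shot, and that the linearized problem has a dichotomy of rate $\mu$. With at least two free and two prescribed initial values, the optimal number is $e^{(\lambda/2-\mu)T}$, up to the same factor, if $\lambda>2\mu$. It is $O(T^2)$ if $\lambda\le2\mu$.

(c) The algorithm of [14], with parameters independent of $T$, can need a constant times $e^{\lambda T}$ shots.

Thus, for twice differentiable data, the exponent $\lambda$ in (c) can be halved, and no root finder can do better. The lower bounds in (a) and (b) hold for randomized methods, even if each shot returns all derivatives of $g$. The upper bounds are attained by a deterministic method which uses only values of $g$ and the constants in the assumptions.

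The exponential shrinking of the guaranteed domain of convergence of Newton's method in shooting is classical (Weiss [15]; see also [3]), and so is the use of continuation as a remedy [7]. These results concern particular methods. The general worst case estimate of Nesterov [13] is proportional to $Lb^2|g(z_0)|$, where $L$ is a Lipschitz constant for the Jacobian and $b$ bounds its inverse. Here it gives the exponent $2(\lambda-\mu)$. Yudin and Gasnikov [16] show that this estimate is optimal for Gauss–Newton type methods on underdetermined systems with many unknowns. Kacewicz [12] counts evaluations of the right hand side on a fixed interval as the tolerance tends to zero. We know of no earlier determination of the optimal exponent in $T$.

Our method combines predictor–corrector continuation [2] with a relative bound on the variation of the Jacobian, of the kind used for ill-posed problems by Hanke, Neubauer and Scherzer [10]. Its distinctive part is a trust region, shaped by a fractional power of the Jacobian, on which that bound holds. The lower bound hides a path, as in Hirsch, Papadimitriou and Vavasis [11]. The use of unpredictable paths [4] against randomized methods is due to Bubeck and Mikulincer [6], and our path is a smooth relative of the multiscale construction of Häggström and Mossel [9].

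## 2. The Continuation Method.

Let $E$ be an $n\times k$ matrix with orthonormal columns, let $g_f:\mathbb R^n\to\mathbb R^k$, and let $T\ge1$. We seek $z\in\mathbb R^k$ such that

$$\dot x=h(x,t),\quad t\in[0,T],\qquad x(0)=x_0+Ez,\qquad g_f(x(T))=0.\tag{1}$$

Write $x(t,z)$ for the solution of the initial value problem, and set
$$g(z)=g_f(x(T,z)),\qquad A_z(t)=D_xh(x(t,z),t),\qquad B_z=Dg_f(x(T,z)).$$
Let $\Phi_z(t,s)$ be the transition matrix of $A_z$, and let $X_z(t)=\Phi_z(t,0)E$. The Jacobian of $g$ is $G(z)=B_zX_z(T)$. Single bars denote Euclidean and induced norms.

Fix an integer $r\ge2$ and numbers $\lambda>0$, $\mu\in[0,\lambda]$, $M\ge1$, $\kappa\ge1$. Unless otherwise stated, $C$ and $c$ denote positive constants depending only on these five parameters.

**2. Assumptions:**

(i) The function $h$ and its $x$-derivatives up to order $r$ are continuous, apart from jumps at finitely many times, and $g_f\in C^r$. Everywhere, $|D_xh|\le\lambda$, $|D_x^jh|\le M$ for $2\le j\le r$, and $|D^jg_f|\le M$ for $1\le j\le r$.

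(ii) A point $z_0$ with $|g(z_0)|\le1$ is given. We set $\mathcal C=\{z:|g(z)|\le|g(z_0)|\}$.

(iii) For every $z\in\mathcal C$, every absolutely continuous $v$ with $v(0)\in\operatorname{range}E$, and every $t\in[0,T]$,

$$|v(t)|\le\kappa\Big(e^{-\mu(T-t)}|B_zv(T)|+\int_0^Te^{-\mu|t-s|}\,|\dot v(s)-A_z(s)v(s)|\,ds\Big).\tag{3}$$

For $\mu=0$, (3) is the usual well conditioning of the linearized problem. For $\mu>0$ it says that the Green's function decays exponentially (see [3], [8]).

By (i), $|\Phi_z(t,s)|\le e^{\lambda(t-s)}$ for $t\ge s$. For $p\in\mathcal C$, taking $v=X_pu$ in (3), and then $t=0$, gives

$$|X_p(t)u|\le\kappa e^{-\mu(T-t)}|G(p)u|,\qquad |G(p)^{-1}|\le\kappa e^{-\mu T}.\tag{4}$$

Inequality (3) remains true when $\mu$ is decreased. Hence **we assume in this section that $\mu\le\lambda/2$.** Set $\alpha=\mu/(\lambda-\mu)\in[0,1]$, and for an invertible $k\times k$ matrix $H$ define

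$$\|u\|_H=e^{(1-\alpha)\lambda T}\,\big|(H^{\mathsf T}H)^{\alpha/2}u\big|.\tag{5}$$

For $p\in\mathcal C$ we abbreviate $\|u\|_{G(p)}$ to $\|u\|_p$. The algorithm uses the numbers

$$\theta=\frac1{160M^2\kappa^2T},\qquad \eta=\frac{\theta e^{-\lambda T}}{2^{r+1}M},\qquad \delta=\frac{e^{-2\lambda T}}{10\kappa\sqrt k\,M^2T},\qquad m=\Big\lceil\log_2\frac{2\kappa}\eta\Big\rceil.\tag{6}$$

With $C_1$ the constant of Lemma (15) below, let $\sigma_*$ be the largest power of $\frac12$ such that

$$\sigma_*\le\frac1{2rT},\qquad C_1\sigma_*^r\,T^{r-1}e^{(\lambda-2\mu)T}\le\frac\theta2.\tag{7}$$

Let $\sigma_0$ be the largest power of $\frac12$ not exceeding $\min\{\sigma_*,\eta/(r\kappa)\}$.

**8. Algorithm.**

*Data:* $z_0,\ \theta,\ \delta,\ m,\ \sigma_0,\ \sigma_*$.

*Step 0:* Compute $y_0=g(z_0)$. Set $\sigma=\sigma_0$, $\tau=(r-1)\sigma$, and $\hat z(i\sigma)=z_0$ for $i=0,\dots,r-1$.

*Step 1:* If $\sigma<\sigma_*$ and $\tau=2(r-1)\sigma$, double $\sigma$.

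*Step 2:* Increase $\tau$ by $\sigma$, and set
$$\bar z=\sum_{i=1}^r(-1)^{i-1}\binom ri\hat z(\tau-i\sigma).\tag{9}$$

*Step 3:* Form the matrix $H$ with columns $[g(\bar z+\delta e_j)-g(\bar z)]/\delta$, $j=1,\dots,k$, where $e_j$ is the $j$th unit vector. Set $D=\{z:\|z-\bar z\|_H\le2\theta\}$.

*Step 4:* Starting from $z^0=\bar z$, perform $m$ iterations of
$$z^{j+1}=\arg\min_{z\in D}\big|g(z^j)+H(z-z^j)-(1-\tau)y_0\big|,\tag{10}$$
and set $\hat z(\tau)=z^m$.

*Step 5:* If $\tau<1$, go to Step 1. Otherwise continue the iteration (10) until $|g(z^j)|$ is as small as required.

The algorithm follows the curve on which $g=(1-\tau)y_0$. The exponent $\alpha$ makes the ellipsoid $D$ large enough to contain the next point of this curve, and small enough for the single matrix $H$ to serve throughout $D$. Parts (b) and (c) of the following proposition are the two sides of this balance.

**11. Proposition:** *Suppose that Assumptions (2) hold and that $p\in\mathcal C$. Then:*

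(a) $\|u\|_p\le Me^{\lambda T}|u|$.

(b) $|X_p(t)u|\le\kappa e^{-(\lambda-\mu)(T-t)}\|u\|_p$.

(c) *If $\dot v=A_pv+q$, $v(0)=Eu$ and $B_pv(T)=\beta$, then*
$$\|u\|_p\le C\Big(e^{(\lambda-2\mu)T}|\beta|+\int_0^Te^{\lambda T-2\mu s}|q(s)|\,ds\Big).$$

(d) *If $\frac45|G(p)u|\le|Hu|\le\frac65|G(p)u|$ for all $u$, then $\frac45\|u\|_p\le\|u\|_H\le\frac65\|u\|_p$ for all $u$.*

*Proof:* We drop $p$ from the notation for the matrices. Hölder's inequality, in an eigenbasis of $G^{\mathsf T}G$, gives
$$\|u\|_p\le(e^{\lambda T}|u|)^{1-\alpha}|Gu|^\alpha.\tag{12}$$
Since $|G|\le Me^{\lambda T}$, this proves (a).

The Löwner–Heinz theorem ([5], Chapter V) states that $0\preceq P\preceq Q$ implies $P^\alpha\preceq Q^\alpha$ for $\alpha\in[0,1]$. Part (d) follows directly from it.

For (b), let $P=X(t)^{\mathsf T}X(t)$. Then $P\preceq e^{2\lambda t}I$, and $P\preceq\kappa^2e^{-2\mu(T-t)}G^{\mathsf T}G$ by (4). Hence
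$$P\preceq e^{2(1-\alpha)\lambda t}P^\alpha\preceq e^{2(1-\alpha)\lambda t}\kappa^{2\alpha}e^{-2\alpha\mu(T-t)}(G^{\mathsf T}G)^\alpha .$$
Since $(1-\alpha)\lambda+\alpha\mu=\lambda-\mu$, we obtain (b).

For (c), set $K(s)=G^{-1}B\Phi(T,s)$. Variation of constants gives
$$u=G^{-1}\beta-\int_0^TK(s)q(s)\,ds.$$
Taking $\beta=0$ and applying (3) at $t=0$, we find that $|\int Kq\,ds|\le\kappa\int e^{-\mu s}|q|\,ds$ for every integrable $q$. As $K$ is continuous, $|K(s)|\le\kappa e^{-\mu s}$. Also $|GK(s)|\le Me^{\lambda(T-s)}$. Because $(1-\alpha)\mu+\alpha\lambda=2\mu$, (12) yields
$$\|K(s)q(s)\|_p\le Ce^{\lambda T-2\mu s}|q(s)|.$$
Finally, (4), (12) and $(1-\alpha)(\lambda-\mu)=\lambda-2\mu$ give $\|G^{-1}\beta\|_p\le Ce^{(\lambda-2\mu)T}|\beta|$. ∎

**13. Proposition:** *Suppose that Assumptions (2) hold. There is a $C^r$ curve $z(\tau)\in\mathcal C$, $\tau\in[0,1]$, with $z(0)=z_0$, $|z'|\le\kappa$ and $g(z(\tau))=(1-\tau)y_0$. The trajectories $\xi(t,\tau)=x(t,z(\tau))$ satisfy*
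$$|\partial_\tau^j\xi(t,\tau)|\le CT^{j-1}e^{-\mu(T-t)},\qquad 1\le j\le r.$$

*Proof:* Solve $z'=-G(z)^{-1}y_0$ with $z(0)=z_0$. Along the solution $g=(1-\tau)y_0$. It therefore stays in the closed set $\mathcal C$, has speed at most $\kappa$ by (4), and extends to $\tau=1$. It is $C^r$ by the inverse function theorem.

The function $v=\partial_\tau^j\xi$ satisfies $v(0)\in\operatorname{range}E$, $\dot v=A_{z(\tau)}v+q_j$ and $B_{z(\tau)}v(T)=\beta_j$. Here $q_1=0$ and $\beta_1=-y_0$, so (3) settles the case $j=1$.

For $j\ge2$, the chain rule expresses $q_j$ as a sum of boundedly many terms $D_x^lh[\partial_\tau^{j_1}\xi,\dots,\partial_\tau^{j_l}\xi]$, with $l\ge2$, all $j_i\ge1$, and $j_1+\dots+j_l=j$. The same holds for $-\beta_j$, with $g_f$ in place of $h$. By induction,
$$|q_j(t)|\le CT^{j-2}e^{-2\mu(T-t)},\qquad|\beta_j|\le CT^{j-2}.\tag{14}$$
Since $e^{-\mu|t-s|}e^{-2\mu(T-s)}\le e^{-\mu(T-t)}$, (3) completes the induction. ∎

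**15. Lemma:** *Suppose that Assumptions (2) hold, that $0<\sigma\le1/T$ and that $r\sigma\le\tau\le1$. Let $p=z(\tau)$. There is a constant $C_1$, depending only on $r,\lambda,\mu,M,\kappa$, such that*
$$\Big\|p-\sum_{i=1}^r(-1)^{i-1}\binom riz(\tau-i\sigma)\Big\|_p\le C_1\sigma^rT^{r-1}e^{(\lambda-2\mu)T}.$$

*Proof:* Let $\nabla^r$ denote the $r$th backward difference at $\tau$ with step $\sigma$, so that $|\nabla^rf|\le\sigma^r\max|f^{(r)}|$. We must estimate $u=\nabla^rz$. The function $v(t)=\nabla^r\xi(t,\cdot)$ satisfies $v(0)=Eu$ and
$$\dot v-A_pv=\nabla^rR(t,\cdot),\qquad R(t,\tau')=h(\xi(t,\tau'),t)-A_p(t)\xi(t,\tau').$$
Now $\partial_{\tau'}^rR=(A_{z(\tau')}-A_p)\partial_{\tau'}^r\xi+q_r$. For $|\tau'-\tau|\le r\sigma$, Proposition (13) gives $|A_{z(\tau')}(t)-A_p(t)|\le C\sigma e^{-\mu(T-t)}$. Using (13), (14) and $\sigma T\le1$, we obtain
$$|\dot v-A_pv|\le C\sigma^rT^{r-2}e^{-2\mu(T-t)}.$$

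Next, $g_f(\xi(T,\cdot))$ is affine, so its $r$th difference vanishes. The same argument, applied to $g_f(\xi)-B_p\xi$ at $t=T$, therefore gives $|B_pv(T)|\le C\sigma^rT^{r-2}$. The lemma now follows from (11)(c). ∎

In the next lemma the point $z$ need not belong to $\mathcal C$.

**16. Lemma:** *Suppose that Assumptions (2) hold, that $p\in\mathcal C$, and that $\|z-p\|_p\le4\theta$. Then $|(G(z)-G(p))u|\le\frac1{10}|G(p)u|$ for all $u$.*

*Proof:* Let $\nu=\|z-p\|_p$, which we may suppose positive. Set $\omega(t)=e^{-(\lambda-\mu)(T-t)}$ and $\Delta(t)=x(t,z)-x(t,p)$. Taylor's formula and (11)(b) give
$$|\Delta(t)|\le\kappa\nu\omega(t)+\frac M2\int_0^te^{\lambda(t-s)}|\Delta(s)|^2ds.$$
For $s\le t$ we have $e^{\lambda(t-s)}\omega(s)^2=\omega(t)^2e^{-(\lambda-2\mu)(t-s)}\le\omega(t)$. Hence, if $|\Delta|\le2\kappa\nu\omega$ on $[0,t]$, then
$$|\Delta(t)|\le(1+2M\kappa\nu T)\,\kappa\nu\omega(t)<2\kappa\nu\omega(t).$$
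By continuity, $|\Delta|\le2\kappa\nu\omega$ on all of $[0,T]$.

The function $Y=X_zu-X_pu$ satisfies $Y(0)=0$ and $\dot Y=A_zY+(A_z-A_p)X_pu$. By (4),
$$|Y(T)|\le\int_0^Te^{\lambda(T-s)}\cdot2M\kappa\nu\omega(s)\cdot\kappa e^{-\mu(T-s)}|G(p)u|\,ds=2M\kappa^2\nu T\,|G(p)u|.$$
Finally, $(G(z)-G(p))u=B_zY(T)+(B_z-B_p)X_p(T)u$. Its norm is at most
$$(2M^2\kappa^2\nu T+2M\kappa^2\nu)|G(p)u|\le16M^2\kappa^2T\theta\,|G(p)u|=\tfrac1{10}|G(p)u|.\qquad∎$$

**17. Lemma:** *Suppose that Assumptions (2) hold, that $p=z(\tau)$, and that Step 2 has produced $\bar z$ with $\|\bar z-p\|_p\le\theta$. Then Steps 3 and 4 are well defined, and for all $j\ge0$,*
$$|z^j-p|\le\kappa\,2^{1-j},\qquad|g(z^j)-g(p)|\le2^{1-j}.$$

*Proof:* The second variational equation gives $|D_z^2x(T,z)|\le MTe^{2\lambda T}$, and hence $|D^2g|\le2M^2Te^{2\lambda T}$. By the choice of $\delta$, $|H-G(\bar z)|\le1/(10\kappa)$. Together with (4) and Lemma (16), this gives
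$$|(H-G(p))u|\le\tfrac15|G(p)u|.$$
Thus $H$ is invertible and (11)(d) applies. It follows that $p\in D$, and that $\|z-p\|_p\le\frac52\theta+\theta<4\theta$ for $z\in D$. Applying Lemma (16) again, we obtain
$$|(G(z)-H)u|\le\big(\tfrac1{10}+\tfrac15\big)\tfrac54|Hu|\le\tfrac12|Hu|,\qquad z\in D.$$
Since $D$ is convex, integration along a segment gives
$$|g(z)-g(p)-H(z-p)|\le\tfrac12|H(z-p)|,\qquad z\in D.\tag{18}$$

In the norm $|H\cdot|$, the point $z^{j+1}$ is the projection of $z^j-H^{-1}(g(z^j)-g(p))$ onto $D$. This projection does not increase the distance to $p\in D$. Hence (18) implies $|H(z^{j+1}-p)|\le\frac12|H(z^j-p)|$.

By (11)(b) at $t=T$, $|H(z^0-p)|\le\frac65M\kappa\theta\le1$. Therefore $|H(z^j-p)|\le2^{-j}$, and the two estimates follow from (4) and (18). ∎

**19. Theorem:** *Suppose that Assumptions (2) hold with $\mu\le\lambda/2$, and let $\varepsilon\in(0,1)$. Algorithm (8) finds a point with $|g(z)|\le\varepsilon$ in at most*
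$$C\,T(k+T)\,e^{(\lambda-2\mu)T/r}+\log_2(1/\varepsilon)$$
*shots.*

*Proof:* When $\sigma$ is doubled, the values of $\hat z$ at the first $r$ multiples $0,\sigma,\dots,(r-1)\sigma$ of the new step have already been stored. Thus (9) is always defined. The step reaches $\sigma_*$ while $\tau<1$, and $\tau$ is always a multiple of $\sigma$, so $\tau$ eventually equals $1$.

We claim that every stored point satisfies $|\hat z(\tau)-z(\tau)|\le\eta$. This holds in Step 0 because $r\kappa\sigma_0\le\eta$. If it holds for the points used in (9), then Lemma (15), (7) and (11)(a) give, with $p=z(\tau)$,
$$\|\bar z-p\|_p\le\theta/2+2^rMe^{\lambda T}\eta=\theta.$$
Lemma (17) and the choice of $m$ now give $|z^m-p|\le\eta$, which proves the claim.

Step 2 is executed at most $r\log_2(1/\sigma_0)+1/\sigma_*\le CTe^{(\lambda-2\mu)T/r}$ times. Each pass costs at most $k+m+1\le C(k+T)$ shots. At $\tau=1$, Lemma (17) gives $|g(z^j)|\le2^{1-j}$, and the theorem follows. ∎

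## 3. The Lower Bound.

A *method* is given the parameters of Assumptions (2), the dimensions, $T$ and $z_0$. It selects each shot, and finally an output point, by an arbitrary measurable rule from the earlier answers and a random seed. In this section we allow the answer at $z$ to contain every derivative of $g$ at $z$.

We first construct a random curve which is hard to follow. Let $\varphi$ be a $C^\infty$ function with compact support in $(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$. For an integer $N\ge2$, and independent variables $\omega_{ji}$ uniform on $[0,1]$, set

$$\Psi(s)=64\sum_{1\le2^j\le N}\ \sum_{i\ge1}2^{3j/2}\,\omega_{ji}\,\varphi(2^{-j}s-i).\tag{20}$$

Then $\Psi=0$ for $s\le0$. At most two terms of each level $j$ are nonzero at any point. Hence, with $C$ depending only on $r$,

$$|\Psi'|\le C\sqrt N,\qquad|\Psi^{(l)}|\le C,\quad 2\le l\le r.\tag{21}$$

Call a point $(s,y)$ a *hit* if $|y-\Psi(s)|\le4$, and a *miss* otherwise.

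**22. Lemma:** *Suppose that a randomized procedure adaptively queries $J$ points $(s,y)$. Suppose that the answer at a miss is a fixed function of the point, and that the answer at a hit depends only on the point and on the germ of $\Psi$ at $s$. Then the probability that some query is a hit with $s\ge N$ is at most $12J/N$.*

*Proof:* By conditioning on the seed, we may suppose the procedure deterministic. Define the *position* of a query to be $\bar s=\min\{s,N\}$, and set
$$\rho(d)=0\ \ (d\le0),\qquad\rho(d)=1\ \ (0<d<2),\qquad\rho(d)=d^{-3/2}\ \ (d\ge2).$$
For an integer $p$ with $0\le p<N$, let $\mathcal F_p$ be the $\sigma$-field generated by the $\omega_{ji}$ with $(i-1)2^j<p$. It determines the germ of $\Psi$ at every $s\le p$.

We first show that an $\mathcal F_p$-measurable query with $\bar s>p$ satisfies
$$\Pr(\text{hit}\mid\mathcal F_p)\le\rho(\bar s-p).\tag{23}$$
Only the case $d=\bar s-p\ge2$ needs proof. Choose $j$ with $2^{j+1}\le d<2^{j+2}$, and let $i$ be an integer nearest to $2^{-j}s$. Then $(i-1)2^j\ge s-\frac32 2^j>p$, so $\omega_{ji}$ occurs in (20) and is independent of $\mathcal F_p$. Its coefficient in $\Psi(s)$ is $64\cdot2^{3j/2}\ge8d^{3/2}$. Conditioning on all the other variables gives (23).

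Let $\bar s_1,\bar s_2,\dots$ be the positions of the queries. Call an integer $p$ *heavy at time $i$* if
$$\sum_{l\le i}\rho(\bar s_l-p)>\tfrac12 .$$
A heavy integer remains heavy, and $N$ is never heavy. Since $\sum_{p\in\mathbb Z}\rho(\bar s-p)<4$ for every $\bar s$, at most $8J$ integers ever become heavy.

For the analysis only, we define a frontier $p_i$, starting from $p_0=0$. If query $i$ is a hit, let $p_i'=\max\{p_{i-1},\lceil\bar s_i\rceil\}$. Otherwise let $p_i'=p_{i-1}$. Let $p_i$ be the least integer $\ge p_i'$ which is not heavy at time $i$. Then $p_i\le N$, and a hit with $s\ge N$ forces $p_J=N$. Each heavy integer is passed at most once, so
$$\sum_{i\le J}(p_i-p_i')\le8J.\tag{24}$$

It remains to estimate the jumps $p_i'-p_{i-1}$. Fix $i$ and $p<N$. Consider the fictitious run in which queries of position at most $p$ are answered correctly and all others are treated as misses. This run is $\mathcal F_p$-measurable. Let $\mathcal E\in\mathcal F_p$ be the event that its frontier at time $i-1$ equals $p$.

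The true frontier satisfies $p_{i-1}=p$ exactly when $\mathcal E$ occurs and those of the first $i-1$ fictitious queries whose positions exceed $p$ really are misses. In that case the two runs also have the same $i$th query. On $\mathcal E$, the integer $p$ is not heavy at time $i-1$ of the fictitious run. Hence (23) and the union bound give
$$\Pr(p_{i-1}=p)\ge\tfrac12\Pr(\mathcal E).$$
Since $\lceil d\rceil\rho(d)\le2$ for all $d$, applying (23) to the $i$th fictitious query gives
$$\mathbb E\big[(p_i'-p_{i-1})\mathbf 1_{\{p_{i-1}=p\}}\big]\le2\Pr(\mathcal E)\le4\Pr(p_{i-1}=p).$$
There is no jump when $p_{i-1}=N$. Summing over $p$ and $i$, and adding (24), we obtain $\mathbb E\,p_J\le12J$. Markov's inequality completes the proof. ∎

**25. Theorem:** *Suppose that $\lambda>r\mu$, $k\ge2$ and $n\ge k+2$. There are positive $M_0,T_0,c$, depending only on $r,\lambda,\mu$, with the following property. Let $M,\kappa\ge M_0$ and $T\ge T_0$. Suppose that a method uses at most $J$ shots, and that on every problem satisfying Assumptions (2) it outputs a point with $|g(z)|\le\frac34$ with probability at least $\frac12$. Then*
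$$J\ge c\,e^{(\lambda/r-\mu)T}.$$
*This remains true if only problems with linear $g_f$ are admitted.*

*Proof:* Take first $n=4$ and $k=2$. Set
$$\ell=e^{-\lambda(T-2)/r},\qquad R=e^{(\lambda/r-\mu)(T-2)},\qquad N=\lfloor R/4\rfloor,\qquad\psi(u)=\ell^r\Psi(u/\ell).$$
Fix an even $C^\infty$ function $\chi$ which equals $v^2-3$ for $|v|\le3$, is at least $6$ for $|v|\ge3$, and is constant for $|v|\ge4$. Let $F(u,v)=(u-1,\chi(v))$, and fix $a>0$ with $a\sup|DF|\le\lambda$.

The state is $(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^2$, with initial value $(z_1,z_2,0)$. We take $g_f=w/a$ and

$$(\dot u,\dot v,\dot w)=\begin{cases}(0,\,-\psi(u),\,0),&0\le t<1,\\ (\mu u,\,\lambda v,\,-\mu w),&1\le t<T-1,\\ (0,\,0,\,aF(u,v)),&T-1\le t\le T.\end{cases}\tag{26}$$

In the coordinates $s=z_1/\ell$, $y=z_2/\ell^r$, integration gives

$$g=\big(s/R-1,\ \chi(y-\Psi(s))\big).\tag{27}$$

Let $z_0$ be the point $(s,y)=(0,\sqrt3)$. Then $|g(z_0)|=1$, which is (2)(ii).

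Since $N\ell\le1$, (21) gives $|\psi'|\le C\ell^{r-1}\sqrt N\le C\sqrt\ell$, which is at most $\lambda$ for large $T$. It also gives $|\psi^{(l)}|\le C$ for $2\le l\le r$. Thus (2)(i) holds for $M\ge M_0$.

We verify (3) wherever $|g(z)|\le2$, with constants depending only on $r,\lambda,\mu$. At such a point, $1\le|v|\le\sqrt5$ on $[T-1,T]$. On that interval $DF$ is therefore a constant matrix with $|DF^{-1}|\le1$. Let $(U,V,W)$ be the test function in (3), so that $W(0)=0$. Let $q$ be its defect in the linearized equation, and set
$$\beta=W(T)/a,\qquad Q(t)=\int_0^Te^{-\mu|t-t'|}|q(t')|\,dt'.$$
Note that $e^{-\mu|t-t'|}Q(t')\le Q(t)$.

Forward integration gives $|W(t)|\le CQ(t)$ for $t\le T-1$. On $[T-1,T]$ the pair $(U,V)$ varies by at most $CQ(T)$, and hence
$$\big|W(T)-a\,DF\cdot(U,V)(T)\big|\le CQ(T).$$
It follows that $(U,V)$, and then $W$, are bounded by $C(|\beta|+Q(T))$ on $[T-1,T]$.

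The equations for $(U,V)$ do not involve $W$, and their transition matrix from a time $t'$ back to $t\le t'$ has norm at most $Ce^{-\mu(t'-t)}$. Thus, for all $t$,
$$|(U,V)(t)|\le Ce^{-\mu(T-t)}(|\beta|+Q(T))+CQ(t)\le C\big(e^{-\mu(T-t)}|\beta|+Q(t)\big).$$
This proves (3) for $\kappa\ge M_0$. Every choice of the $\omega_{ji}$ therefore gives an admissible problem.

By (27), $g$ equals $(s/R-1,\chi(4))$ in a neighborhood of any miss, and its derivatives at a hit depend only on the point and the germ of $\Psi$ at $s$. A point with $|g|\le\frac34$ is a hit with $s\ge R/4\ge N$. Counting the output as one more query, Lemma (22) gives $\frac12\le12(J+1)/N$. For large $T$ this is the asserted bound.

For larger dimensions, append $k-2$ equations $\dot x_i=\mu x_i$ with free initial value and final value zero. Then append $n-k-2$ equations $\dot x_i=-\mu x_i$ with initial value zero. These satisfy (3) and reveal nothing about $\Psi$. ∎

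Let $S(T)$ be the least number of shots with which some method reaches $|g(z)|\le\frac12$, with probability at least $\frac12$, on every problem satisfying Assumptions (2).

**28. Corollary:** *Suppose that $r=2$, $k\ge2$, $n\ge k+2$, and that $M$ and $\kappa$ are sufficiently large in terms of $\lambda$ and $\mu$. Then*
$$\lim_{T\to\infty}\frac{\log(1+S(T))}T=\max\Big\{0,\ \frac\lambda2-\mu\Big\},$$
*and $S(T)$ is bounded by a polynomial in $T$ if and only if $\lambda\le2\mu$.*

*Proof:* If $\lambda>2\mu$, combine Theorems (19) and (25). Otherwise apply Theorem (19) with $\mu$ replaced by $\lambda/2$. ∎

## 4. Applications.

In the formulation of [14], the unknown $z\in\mathbb R^n$ is the whole initial state, the initial conditions may be nonlinear, and
$$g(z)=\big(g_0(z),\ g_f(x(T,z))\big)\in\mathbb R^n.\tag{29}$$
We retain (2)(i) and (2)(ii), with the same bounds on $g_0$ as on $g_f$. We replace (2)(iii) by the requirement that, for all $z\in\mathcal C$ and all absolutely continuous $v$,
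$$\max_t|v(t)|\le\kappa\Big(|Dg_0(z)v(0)|+|B_zv(T)|+\int_0^T|\dot v-A_zv|\,dt\Big).\tag{30}$$

**31. Theorem:** *Let $r\ge2$ and $n\ge4$, and let $M$, $\kappa$ and $T$ be sufficiently large in terms of $r$ and $\lambda$. For the class of problems just described,*
$$c\,e^{\lambda T/r}\le S(T)\le C\,T(n+T)\,e^{\lambda T/r}.$$

*Proof:* Append to $x$ a constant vector $\tilde x$ with $\tilde x(0)=x(0)$, and impose $g_0(\tilde x(T))=0$ as a final condition. After scaling $z$ by $\sqrt2$, this is a problem of the form (1) with $k=n$. A test function $(v,\tilde v)$ with $\tilde v(0)=v(0)$ satisfies $|\tilde v(t)-v(0)|\le\int|\dot{\tilde v}|$. Hence (30) implies (3) with $\mu=0$ and a larger constant, and Theorem (19) gives the upper bound.

For the lower bound use (26) with $\mu=0$ and $g_0=g_f=w/a$, starting from $w(0)=0$. If $\gamma$ denotes the map (27), then (29) becomes $(w(0)/a,\ w(0)/a+\gamma)$. A shot thus gives the same information as an evaluation of $\gamma$, and $|\gamma|\le\sqrt2\,|g|$.

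On $\mathcal C$ we have $|\gamma|\le2$, so (30) follows from the estimate in the proof of Theorem (25), applied to $(U,V,W-W(0))$. Since $|g|\le\frac12$ implies $|\gamma|\le\frac34$, that proof gives the lower bound. For $n>4$, append constant components with the initial condition zero. ∎

These examples are smooth in $z$, their level sets are compact, and each has exactly two solutions. They therefore satisfy all four assumptions of [14].

It remains to compare the optimal exponent with that of Polak's algorithm, of which we need only the following features. Each pass probes the point $z\pm\epsilon e_j$, taking the directions cyclically and beginning with $e_1,e_2$. The resulting difference quotient overwrites column $j$ of a matrix $H$. The algorithm may then try the secant points $z-\beta^iH^{-1}g(z)$, $0\le i\le l$, where $\beta\in(0,1)$ and $l$ are parameters. It moves only to a probe or a secant point, and only if $|g|$ decreases. Until a secant point is accepted, $\epsilon$ is nonincreasing and of the form $\delta_02^{-j}$, where $\delta_0$ is the initial step.

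**32. Proposition:** *Fix the parameters and the initial matrix of the algorithm of [14]. There are problems (29) with $n=2$, satisfying the assumptions of this section for every $r$ with constants independent of $T$, on which that algorithm needs at least $ce^{\lambda T}$ shots to reach an iterate with $|g|\le\frac12$, for all large $T$. Here $c>0$ may depend on the parameters of the algorithm.*

*Proof:* Let $\psi(0)=0$ and $\psi'(u)=\lambda(2+\tanh u)/3$. Take $\dot u=0$, with $\dot v=-\psi(u)$ for $t<1$ and $\dot v=\lambda v$ for $t\ge1$. Impose $u(0)=\zeta$ and $v(T)=0$, where $\zeta\in[\frac34,1]$, and start from $z_0=0$. Then
$$g(z)=\big(z_1-\zeta,\ K(z_2-\psi(z_1))\big),\qquad K=e^{\lambda(T-1)}.$$
Integrating the linearized equation for $u$ forward and that for $v$ backward proves (30) for all $z$.

Let $\Sigma=\{0\}\cup\{\pm\delta_02^{-j}:j\ge0\}$, and choose $\zeta$ so that $\beta^i\zeta\notin\Sigma$ for $0\le i\le l$. The slope $\phi(e)=\psi(e)/e$, with $\phi(0)=\psi'(0)$, is continuous and strictly increasing. Hence the compact set
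$$\Gamma=\{\beta^i\zeta\,(1,\phi(e)):\ e\in\Sigma,\ 0\le i\le l\}$$
has a positive distance from the graph of $\psi$, independent of $T$.

Every iterate lies in the strip $|z_2-\psi(z_1)|\le1/K$. Since $\psi'\ge\lambda/3$, an accepted probe has length at most $C/K$. Consider the first $c_0K$ shots, up to the first acceptance of a secant point, if there is one. During this period the iterates remain within $Cc_0$ of the origin, and $\epsilon\le C/K$ once they have left the origin.

In the first pass, the second column $(h_1,h_2)$ of $H$ is the initial one. If $H$ is invertible, the secant points are
$$\beta^i\zeta\,\frac{(h_2,\ K\phi(\delta_0))}{h_2+K\phi(\delta_0)h_1}.$$
As $K\to\infty$ they tend to $(0,\beta^i\zeta/h_1)$ if $h_1\ne0$, and they escape vertically if $h_1=0$. In both cases they lie outside the strip for large $T$.

In every later pass, the columns of $H$ are $(1,-K\hat\phi)$ and $(0,K)$, where $\hat\phi$ is within $C(c_0+1/K)$ of $\phi(\Sigma)$. The secant points are
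$$z+\beta^i(\zeta-z_1)(1,\hat\phi)+(0,O(1/K)),$$
and these are within $C(c_0+1/K)$ of $\Gamma$. For small $c_0$ and large $T$ they too lie outside the strip.

Thus no secant point is accepted during the first $c_0K$ shots, and throughout this time the iterates satisfy $|g|\ge\zeta-Cc_0>\frac12$. ∎

## Conclusion

For twice differentiable data and a problem which is well conditioned on the initial level set, the optimal cost exponent of single shooting is $\lambda/2$ in the formulation of [14]. It is $\max\{0,\lambda/2-\mu\}$ when linear initial conditions are built in and there is a dichotomy of rate $\mu$. Polak asked whether a transformation such as Abramov's [1] could be combined with his method. Our lower bound shows that, whenever the exponent is positive, subexponential cost requires information beyond the shooting map, such as the interior values used by transfer methods and multiple shooting. No change in the root finder alone can achieve it.

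Three questions remain open. For $r\ge3$ and $0<\mu<\lambda/2$, we have shown only that the exponent lies between $\max\{0,\lambda-r\mu\}/r$ and $(\lambda-2\mu)/r$. We have not determined the polynomial factor in $T$. Finally, the Jacobian of (27) is singular at some points outside the level set, as [14] permits, and the optimal exponent may be smaller if (3) is required along every trajectory.
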